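# On the Exact Convergence Rate of KL Iterations for Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rawlik, Toussaint and Vijayakumar solve stochastic optimal control problems by repeated KL minimisation, and their main theorem asserts convergence to the optimal cost. With continuous controls, the constant in their error bound is typically infinite. We determine the exact rate in this case. For bounded subanalytic data and Gaussian noise, the $n$-th policy has excess cost $(\Lambda+o(1))/(\eta n)$, where $\eta$ is the step size. The constant $\Lambda$ solves a second Bellman equation, whose stage cost is the real log canonical threshold of the advantage function. The cost need not be convex, and optimal controls may be non-unique or degenerate. The same constant governs dynamic policy programming and natural policy gradient, over finite and discounted horizons. This removes the logarithm from the usual $O(\log n/n)$ estimate and gives a matching lower bound on each instance. We also show that the logarithm cannot be removed for data that are only smooth.**

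## I. Introduction

Rawlik, Toussaint and Vijayakumar [11] replace a *stochastic optimal control* (SOC) problem by a sequence of *Kullback-Leibler* (KL) minimisations. Their convergence theorem [11, Theorem 4], with its discounted counterpart [11, Theorem 8], states that the expected cost of the resulting policies $\pi^n$ tends to the optimum. The finite horizon proof bounds the excess cost by $\mathrm{KL}(q_{\pi^*}\|q_{\pi^0})/(\eta n)$, where $q_\pi$ is the law of the trajectory under $\pi$.

For finite problems, sharp exponential rates have since been found [9, 10]. With continuous controls, however, the optimal controls usually form a null set, and the divergence above is infinite. Some regularity is then needed even for convergence: a one step problem with cost $\mathbf 1\{u\ne0\}$ on $[0,1]$ leaves the uniform policy unchanged (see also [7]). The established remedy is to pass through an entropy regularised value function [12, 13], which costs a logarithmic factor. An exact answer is known for linear quadratic problems [14].

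We prove that, for a broad class of nonlinear problems,

$$\lim_{n\to\infty}\ \eta n\,\big(V^{\pi^n}(x)-V^*(x)\big)=\Lambda(x)\qquad\text{for every initial state }x,$$

and we identify $\Lambda$. It does not depend on the step size, the initial policy, or which of three standard KL iterations is used.

There are two obstacles to a direct use of Laplace's method. Future stages add a term of size $\log n$ to the energy of the current policy. This term can move the mass of the policy, and it is known only to leading order. Moreover, Laplace asymptotics are not uniform near states where two controls tie, so they cannot simply be integrated along trajectories. We handle both by cutting the control set into short curves, on each of which the advantage follows an almost exact truncated Gamma law.

## II. Preliminaries

### A. The Control Problem

The state space $\mathbb X$ is standard Borel. The control set $\mathbb U\subset\mathbb R^d$ is compact and convex with non-empty interior. The cost $\mathcal C\ge0$ is bounded and Borel. We treat both horizons through one kernel $K(dy|x,u)$, built from the transition probability $P$.

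- For discount $\gamma<1$, put $K=\gamma P$ and $\tau\equiv H=1/(1-\gamma)$.
- For times $0,\dots,T$, include $t$ in the state. Put $K=P$ for $t<T$ and $K=0$ for $t=T$, with $\tau=T+1-t$ and $H=T+1$.

In both cases $1+K\tau=\tau\le H$. With $\|f\|=\sup|f|/\tau$ and $\kappa=1-1/H$, we therefore have $|Kf|\le\kappa\|f\|\tau$. All Bellman operators below are $\kappa$-contractions in this norm.

Write $\langle f\rangle_\pi(x)=\int f(x,u)\,\pi(du|x)$ and $K_\pi f=\langle Kf\rangle_\pi$. Let $V^\pi$ be the expected cost of $\pi$ and $V^*=\min_u(\mathcal C+KV^*)$ the optimal cost. The *advantage* $A=\mathcal C+KV^*-V^*\ge0$ vanishes exactly at the optimal controls, and

$$V^\pi-V^*=\sum_{t\ge0}K_\pi^t\langle A\rangle_\pi. \tag{1}$$

### B. KL Iterations

Fix $\eta>0$ and consider

$$\pi^{n+1}(du|x)=\pi^n(du|x)\exp\big\{\eta\,[Z^{n+1}(x)-\mathcal C(x,u)-KY^n(x,u)]\big\}, \tag{2}$$

where $Z^{n+1}$ normalises the policy. We study three choices of $Y^n$.

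- **(EX)** $Y^n=Z^{n+1}$, which defines $Z^{n+1}$ as the fixed point of a contraction. This is the exact minimisation [11, (6)–(9), (13)], where $\bar\Psi=-\eta Z$.
- **(DPP)** $Y^n=Z^n$, with any bounded Borel $Z^0$. This is the update [11, (14)], also called dynamic policy programming [3].
- **(NPG)** $Y^n=V^{\pi^n}$. This is natural policy gradient [1].

### C. Assumptions

We say *subanalytic* for globally subanalytic, that is, definable from polynomials and analytic functions restricted to compact boxes [4]. The class contains piecewise polynomial functions, norms and saturations. It is closed under composition and under minimisation over a variable.

**Assumption 1.** *We have $\pi^0(du|x)=e^{-\varphi^0(x,u)}du$ with $\varphi^0$ bounded and Borel. For some $\theta\in(0,1]$, the functions $\mathcal C,\varphi^0$ and the kernel $K$ (in total variation) are $\theta$-Hölder in $u$, uniformly in $x$.*

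**Assumption 2.** *The set $\mathbb U$ and each function $A(x,\cdot)$ are subanalytic.*

**Assumption 3.** *The set $\mathbb X$ is subanalytic and $A$ is subanalytic on $\mathbb X\times\mathbb U$. There is a finite measure $\mu$ with $K(\cdot|x,u)\le\mu$ for all $x,u$, such that $\log m\in L^1(\mu)$ for every subanalytic $m:\mathbb X\to(0,1]$.*

These conditions can be checked without solving the problem.

**Proposition 1.** *Let $\mathbb U$ be subanalytic and let $\mathcal C,\pi^0$ be as in Assumption 1. Let $\xi$ be standard Gaussian in $\mathbb R^p$. Let $f(x,u)\in\mathbb R^p$ be Borel, and $\theta$-Hölder in $u$ uniformly in $x$.*

*(a) Suppose the next state is $\Phi(x,f(x,u)+\xi)$, with $\Phi$ Borel, and $f(x,\cdot),\mathcal C(x,\cdot)$ are subanalytic for each $x$. Then Assumptions 1 and 2 hold.*

*(b) Suppose the next state is $\Phi(f(x,u)+\xi)$, with $f$ bounded and $\mathbb X,\Phi,f,\mathcal C$ subanalytic. Then Assumptions 1–3 hold.*

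*(c) Assumptions 1–3 also hold if $\mathbb X$ is finite and all $\mathcal C(x,\cdot),P(y|x,\cdot)$ are subanalytic and $\theta$-Hölder.*

*Proof:* Supplement, §1.1. ∎

Case (b) includes every analytic plant and cost on a box, with additive Gaussian noise of full rank and the state clipped to the box. Case (a) includes the path integral model [11, (20)] with measurable drift, bounded state cost and controls confined to a box.

## III. Rates of Convergence

We measure how flat the advantage is at a control by its *real log canonical threshold*

$$\lambda(x,u)=\sup\Big\{\nu\ge0:\ \int_{\mathbb U\cap B(u,r)}A(x,v)^{-\nu}\,dv<\infty\ \text{ for some }r>0\Big\}, \tag{3}$$

with $0^0=1$. This function is lower semicontinuous in $u$. Under Assumption 1 it is infinite at suboptimal controls and at most $d/\theta$ at optimal ones. The equation

$$\Lambda(x)=\min_{u\in\mathbb U}\big[\lambda(x,u)+K\Lambda(x,u)\big] \tag{4}$$

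is thus a second control problem: among the optimal policies, minimise the expected total of $\lambda$.

**Theorem 2.** *Under Assumptions 1 and 2, equation (4) has a unique bounded Borel solution, and $0\le\Lambda\le Hd/\theta$. For each of (EX), (DPP) and (NPG), every $\eta>0$ and every state $x$, the following hold.*

*(i) If Assumption 3 also holds, then*

$$V^{\pi^n}(x)-V^*(x)=\frac{\Lambda(x)+o(1)}{\eta n}. \tag{5}$$

*(ii) Without Assumption 3, we still have $\liminf_n\eta n\,(V^{\pi^n}-V^*)(x)\ge\Lambda(x)$ and*

$$\sum_{k=1}^n\big(V^{\pi^k}-V^*\big)(x)=\big(\Lambda(x)+o(1)\big)\frac{\log n}{\eta}.$$

*(iii) The probability under $\pi^n(\cdot|x)$ of any neighbourhood of the minimisers in (4) tends to one.*

*Proof:* Supplement, §1.4. ∎

If the optimal controls at $x$ form a null set, then $\Lambda(x)>0$ (§1.3, Step 5). So the order in (5) is exactly $1/n$ in the case left open by the bound of [11].

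### A. Convergence Analysis

We first put the three iterations in a common form. Define

$$S_\beta g=-\log\big\langle e^{-\beta A-Kg}\big\rangle_{\pi^0}.$$

**Lemma 3.** *Let Assumption 1 hold and put $\beta=\eta n$. For each iteration there are bounded Borel functions $g^n$ with $\pi^n\propto\pi^0e^{-\beta A-Kg^n}$ and*

$$\|g^n-S_\beta g^n\|=O(1),\qquad \|g^n\|=O(\log n),\qquad \Big\|g^n-\eta\sum_{k=1}^n(V^{\pi^k}-V^*)\Big\|=O(1).$$

*Moreover $\|V^{\pi^n}-V^*\|=O(\log n/n)$.*

*Proof:* Supplement, §1.2. ∎

The main step is an equipartition law that tolerates perturbations as large as $Kg^n$, together with a bound that can be integrated over states.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $x$ and $M$. For $\beta\ge e$, let $\varphi_\beta:\mathbb U\to\mathbb R$ have supremum norm and $\theta$-Hölder constant at most $M\log\beta$. Define the probability measure*

$$p_\beta(du)=I_\beta^{-1}e^{-\beta A(x,u)-\varphi_\beta(u)}\,du.$$

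*(a) Suppose $\varphi_\beta/\log\beta\to\varphi$ pointwise along a sequence $\beta\to\infty$, and put $\ell=\min_u[\lambda(x,u)+\varphi(u)]$. Along this sequence,*

$$-\frac{\log I_\beta}{\log\beta}\to\ell,\qquad \langle\beta A+\varphi\rangle_{p_\beta}\to\ell,$$

*and $p_\beta$ concentrates on the minimisers of $\lambda(x,\cdot)+\varphi$.*

*(b) Under Assumption 3 there are a subanalytic $m:\mathbb X\to(0,1]$ and a constant $c$, independent of $x,\beta,\varphi_\beta$, such that*

$$\langle\beta A\rangle_{p_\beta}\le c\,\big(1+\log(1/m(x))\big).$$

*Proof:* Supplement, §1.3. ∎

### B. Smooth Problems

Smoothness cannot replace the joint subanalyticity in Assumption 3. For smooth problems, no rate faster than that of Lemma 3 holds in general.

**Theorem 5.** *Fix $\eta>0$ and any sequence $\varepsilon_n\to0$. There is a problem with $T=1$, states and controls in $[0,1]$, uniform transitions and a $C^\infty$ cost that is polynomial in $u$, with the following property. Assumptions 1 and 2 hold, and at time $0$ all three iterations satisfy*

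$$V^{\pi^n}-V^*\ge\varepsilon_n\frac{\log n}{n}\qquad\text{for infinitely many }n.$$

*Proof:* Supplement, §1.5. ∎

### C. Convex Problems

Convexity gives an explicit bound for every $n$. It needs none of Assumptions 1–3, and in particular allows deterministic dynamics.

**Theorem 6.** *Suppose $x_{t+1}=\mathbf F_tx_t+\mathbf B_tu_t+\xi_t$, with independent $\xi_t$ of arbitrary law. Suppose the state set at each time is convex, $\mathcal C$ is bounded and convex in $(x,u)$, and $\pi^0$ is uniform. Then (EX) satisfies*

$$V^{\pi^n}-V^{\pi}\le\frac{Hd}{\eta n}$$

*for every policy $\pi$ and every $n\ge1$. The constant $Hd$ is best possible.*

*Proof:* Supplement, §1.6. ∎

### D. Relation to Previous Work

*1) Finite Control Sets:* Bounds of order $1/n$, with constants involving $\log|\mathbb U|$, are known for DPP [3] and NPG [1]. On finite problems, NPG and the entropy regularisation error converge exponentially [9, 10]. These results do not transfer to continuous controls, where Theorem 2(ii) excludes exponential rates whenever $\Lambda(x)>0$. The observation that KL steps accumulate into an inverse temperature is not ours; see [3] and the central path property in [10]. Inequality (7) below comes from [11, Lemma 11] and [1].

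*2) Entropy Regularised Control:* The closest earlier results are those of Tang, Zhang and Zhou [13] and of Sethi, Šiška and Zhang [12], both for diffusions. Under structural conditions on the Hamiltonian, they bound the bias of the regularised value at temperature $1/\beta$ by $O(\log\beta/\beta)$. The authors of [12] also point out that the usual constant for the unregularised iteration is infinite. For linear quadratic problems, Wang, Zariphopoulou and Zhou [14] compute the cost of exploration exactly.

In our discrete time setting, the regularised optimal policy has the form in Lemma 3 with $g=S_\beta g$, so §1.4 applies to it as well. Under Assumptions 1–3, the regularised value has bias $(\Lambda+o(1))\log\beta/\beta$, while the policy has excess cost $(\Lambda+o(1))/\beta$. Bounding the second quantity by the first therefore loses exactly one logarithm when $\Lambda>0$.

*3) Laplace Asymptotics:* The role of $\lambda$ in a single Laplace integral is classical [2] and underlies Watanabe's singular learning theory [15]. Lemma 4(a) for a perturbation independent of $\beta$ belongs to that theory. The preference of Gibbs measures for flat minima goes back at least to Hwang [6]. Elliott et al. [5] apply the threshold to a posterior over finitely many policy parameters. Our geometric tool is the rectilinearisation theorem of Cluckers and Miller [4]. To our knowledge, equation (4), the limit (5) and the perturbed, state-uniform estimates of Lemma 4 are new.

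*4) Simulated Annealing:* For one step and a linear cost, Theorem 6 is a lemma of Kalai and Vempala [8]. Our version covers feedback policies over many steps.

## IV. Examples

### A. Regular, Saturated and Redundant Controls

Suppose that near an optimal control there are smooth coordinates $v$ in which $\mathbb U$ is a product of lines and half-lines and $A\asymp\sum_{i\le j}|v_i|^{p_i}$. The local volume of $\{A\le\varepsilon\}$ has order $\varepsilon^{\sum_i1/p_i}$, so $\lambda=\sum_{i\le j}1/p_i$.

Thus a direction of positive curvature contributes $1/2$, a strictly saturated actuator contributes $1$, and a redundant direction contributes nothing. If all optimal controls are interior and non-degenerate, the excess cost in (5) at the initial time is asymptotic to $Hd/(2\eta n)$. This does not depend on the state dimension, the noise level or the curvature of the cost.

### B. A Tie Between Optimal Controls

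Take $T=1$, $\mathbb U=[-1,1]$ and first stage cost $(1-u^2)^2$. With probability $(1+u)/2$ the system moves to a state with cost $u^4$, and otherwise to a state with cost $u^2$. Both first controls $\pm1$ are optimal, and

$$\Lambda=\min\{\tfrac12+\tfrac14,\ \tfrac12+\tfrac12\}=\tfrac34.$$

Every iteration selects $+1$ and has excess cost asymptotic to $3/(4\eta n)$, for every admissible $\pi^0$.

## V. Conclusion

For continuous controls, we have replaced the convergence statement of [11] by an exact rate, whose constant is the value of the control problem (4). The result assumes bounded costs, compact controls, smoothing noise and exact updates. It does not quantify the $o(1)$ term in (5). Theorem 5 shows that some condition beyond smoothness is necessary.

## References

[1] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

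[2] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. *Singularities of Differentiable Maps, Vol. II*. Birkhäuser, 1988.

[3] M. G. Azar, V. Gómez, and H. J. Kappen. Dynamic policy programming. *JMLR*, 13, 2012.

[4] R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. *J. Funct. Anal.*, 264, 2013. arXiv:1209.3439.

[5] C. Elliott, E. Urdshals, D. Quarel, M. Farrugia-Roberts, and D. Murfet. Stagewise reinforcement learning and the geometry of the regret landscape. arXiv:2601.07524, 2026.

[6] C.-R. Hwang. Laplace's method revisited: Weak convergence of probability measures. *Ann. Probab.*, 8, 1980.

[7] Y. Jhaveri et al. Convergence theorems for entropy-regularized and distributional reinforcement learning. arXiv:2510.08526, 2025.

[8] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 31, 2006.

[9] S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma, and S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. In *CDC*, 2021.

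[10] J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

[11] K. Rawlik, M. Toussaint, and S. Vijayakumar. On stochastic optimal control and reinforcement learning by approximate inference. In *R:SS*, 2012, with supplementary material.

[12] D. Sethi, D. Šiška, and Y. Zhang. Entropy annealing for policy mirror descent in continuous time and space. arXiv:2405.20250.

[13] W. Tang, Y. P. Zhang, and X. Y. Zhou. Exploratory HJB equations and their convergence. *SIAM J. Control Optim.*, 60, 2022.

[14] H. Wang, T. Zariphopoulou, and X. Y. Zhou. Exploration versus exploitation in reinforcement learning: A stochastic control approach. arXiv:1812.01552.

[15] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

---

# Supplementary Material

Throughout, $c$ denotes a positive constant that may change between occurrences. The auxiliary results in §2 do not depend on §1.

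## 1 Proofs of the Main Results

### 1.1 Proof of Proposition 1 (cf. II-C)

For bounded Borel $g$, the function $w\mapsto\mathbb E\,g(w+\xi)$ is real analytic on $\mathbb R^p$ and has Lipschitz constant at most $\sup|g|$. The Lipschitz bound gives the Hölder condition on $K$ in (a) and (b).

Analyticity and the boundedness of $f(x,\cdot)$ show that $KV^*(x,\cdot)$ is subanalytic in (a). In (b), the same argument shows that $KV^*$ is jointly subanalytic. The required property of $A=Q-\min_uQ$, with $Q=\mathcal C+KV^*$, follows.

In (b), the density of $f+\xi$ is at most $c(1+|w|^2)^{-(p+2)/2}$. Let $\mu$ be the image under $\Phi$ of the measure with this density, taking one copy per time step for a finite horizon. The substitution $w\mapsto w/\sqrt{1+|w|^2}$ reduces the condition on $\mu$ to the following claim: if $m>0$ is subanalytic on the open unit ball, then $\log m$ is Lebesgue integrable.

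Apply Theorem 8 to $m$, without parameters. In each chart $|\log m|\le c(1+\sum_i|\log y_i|)$. The Jacobian is comparable to $\prod_iy_i^{h_i-1}$, and all $h_i>0$ because the ball has finite volume. This proves the claim.

In (c), $KV^*$ is a finite linear combination of subanalytic functions, and we take $\mu$ to be counting measure. ∎

### 1.2 Proof of Lemma 3 (cf. III-A)

Put

$$g^n=\eta\sum_{k=0}^{n-1}(Y^k-V^*),\qquad D^k=\eta(Z^k-V^*),\qquad G^n=\sum_{k=1}^nD^k,\qquad R^k=\eta(V^{\pi^k}-V^*).$$

Multiplying the updates (2) gives $\pi^n=\pi^0e^{G^n-\beta A-Kg^n}$. Hence $G^n=S_\beta g^n$.

*First estimate.* Non-negativity of $\mathrm{KL}(\pi^{n+1}\|\pi^n)$ and Jensen's inequality give, respectively,

$$\langle\mathcal C+KY^n\rangle_{\pi^{n+1}}\le Z^{n+1}\le\langle\mathcal C+KY^n\rangle_{\pi^n}. \tag{6}$$

For (EX), iterating each inequality yields

$$V^{\pi^{n+1}}\le Z^{n+1}\le V^{\pi^n}. \tag{7}$$

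For (NPG), the right side of (6) equals $V^{\pi^n}$. Iterating the outer inequality gives $V^{\pi^{n+1}}\le V^{\pi^n}$, and (7) then follows from (6). In both cases

$$\sum_{k=1}^nR^k\le G^n\le\sum_{k=0}^{n-1}R^k.$$

The outer sums differ by the bounded function $R^0-R^n$. Also $g^n$ is the middle term for (EX) and the right term for (NPG). This proves the first and third estimates for these two iterations.

For (DPP), $Z^{n+1}$ lies between the infimum and supremum over $u$ of $\mathcal C+KZ^n$. Thus $\|Z^{n+1}\|\le\sup\mathcal C+\kappa\|Z^n\|$, and $g^n-G^n=\eta(Z^0-Z^n)$ is uniformly bounded.

*Second estimate.* By Lemma 7, $0\le S_\beta0\le c+(d/\theta)\log\beta$ for $\beta\ge e$. Since $S_\beta$ is a $\kappa$-contraction,

$$(1-\kappa)\|g^n\|\le\|g^n-S_\beta g^n\|+\|S_\beta0\|=O(\log n).$$

We may now apply Lemma 7 with $\varphi_\beta=\varphi^0+Kg^n$, obtaining

$$\sup_x\langle A^2\rangle_{\pi^n}=O(\log^2n/n^2). \tag{8}$$

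With (1), this also proves the final assertion of the lemma.

*Third estimate for (DPP).* The functions $w^k=\eta A+KD^k$ are uniformly bounded, and $d\pi^{k+1}/d\pi^k=e^{D^{k+1}-w^k}$. Therefore

$$D^{k+1}=-\log\langle e^{-w^k}\rangle_{\pi^k},\qquad D^k=\log\langle e^{w^{k-1}}\rangle_{\pi^k}. \tag{9}$$

The first identity gives $\inf_uKD^k\le D^{k+1}\le\langle w^k\rangle_{\pi^k}$. Hence $\|D^{k+1}\|\le\kappa\|D^k\|+O(\log k/k)$, and so $\sum_k\|D^k\|^2<\infty$.

For uniformly bounded $w$ we have $0\le\log\langle e^w\rangle-\langle w\rangle\le c\langle w^2\rangle$. By (8) and (9),

$$D^{k+1}=\eta\langle A\rangle_{\pi^k}+K_{\pi^k}D^k+s_k,\qquad D^k=\eta\langle A\rangle_{\pi^k}+K_{\pi^k}D^{k-1}+s_k',$$

with $\sum_k(\|s_k\|+\|s_k'\|)<\infty$. Subtracting these identities and using the contraction shows that $\sum_k\|D^{k+1}-D^k\|<\infty$. Finally $R^k=\eta\langle A\rangle_{\pi^k}+K_{\pi^k}R^k$, so

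$$(1-\kappa)\|D^k-R^k\|\le\|D^{k+1}-D^k\|+\|s_k\|.$$

The right side is summable. Hence $G^n-\sum_{k=1}^nR^k$ is uniformly bounded. ∎

### 1.3 Proof of Lemma 4 (cf. III-A)

We suppress $x$ and use the charts of Lemma 9. Under Assumption 3, all constants in Steps 1 and 2 are independent of $x$. In Steps 3–6, $x$ is fixed and $\beta$ runs along the sequence in (a). There $\varphi_\beta/\log\beta\to\varphi$ uniformly, by equicontinuity.

*Step 1: decomposition.* For large $\beta$, let $J=\lceil\log\log\beta\rceil$ and consider the thresholds

$$\rho=2^{-j}(\log\beta)^{-2/\theta},\qquad 0\le j<J.$$

The intervals $[\rho/2,\rho)$ are disjoint, and a point has at most $d$ coordinates $y_i$ in its chart. We can therefore choose one threshold $\rho$ such that

$$p_\beta\big(\text{some }y_i\in[\rho/2,\rho)\big)\le d/J. \tag{10}$$

Note that $\rho\ge(\log\beta)^{-1-2/\theta}$. Up to a null set, divide $\mathbb U$ into the following finitely many classes, and give each an exponent $\sigma$.

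- Each flat chart is a class, with $\sigma=0$.
- For each active index $i$ of a non-flat chart, the set $N_i=\{y_i<\rho,\ y_j\ge\rho\text{ for }j<i\}$ is a class, with $\sigma=h_i/k_i$.
- The *remainder* consists of the points of non-flat charts at which every active coordinate is at least $\rho$. There we put $\sigma=0$.

There is a constant $\beta_0$ such that, for $\beta\ge\max(\beta_0,m^{-4})$, we have $A\ge m\rho^{\sum_ik_i}\ge\beta^{-1/2}$ on the remainder. By Lemma 7, its probability and its contributions to $I_\beta$ and $\langle\beta A\rangle_{p_\beta}$ then decay faster than any power of $\beta$. We disregard it below.

*Step 2: the law on a curve.* In $N_i$, condition on all coordinates other than $s=y_i\in(0,\rho)$. The resulting curve in $\mathbb U$ has diameter at most $c\rho$. Along it, the oscillations of $\log E_1$, $\log E_2$ and $\varphi_\beta$ are at most $\delta=c/\log\beta$, because $\rho^\theta\log\beta\le1/\log\beta$.

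Thus $\beta A=we^{O(\delta)}$, where $w=\alpha s^{k_i}$ and $\alpha>0$ is constant on the curve. The variable $w$ ranges over $(0,\bar w)$, with $\bar w=\alpha\rho^{k_i}$. Its conditional density is proportional to

$$w^{\sigma-1}\exp\{-we^{O(\delta)}+O(\delta)\}.$$

Write $\Gamma_\sigma(\bar w)=\int_0^{\bar w}w^{\sigma-1}e^{-w}dw$. For $t>0$, the integral

$$\int_0^{\bar w}w^{\sigma-1}e^{-tw}dw=t^{-\sigma}\Gamma_\sigma(t\bar w)$$

lies between $\Gamma_\sigma(\bar w)$ and $t^{-\sigma}\Gamma_\sigma(\bar w)$. Apply this with $t=e^{\pm c\delta}$, for the exponents $\sigma$ and $\sigma+1$. Uniformly in $\bar w$, we obtain

$$\langle\beta A\mid\text{curve}\rangle=e^{O(\delta)}\frac{\Gamma_{\sigma+1}(\bar w)}{\Gamma_\sigma(\bar w)}=e^{O(\delta)}\Big(\sigma-\frac{\bar w^\sigma e^{-\bar w}}{\Gamma_\sigma(\bar w)}\Big). \tag{11}$$

There are finitely many exponents, and $A=0$ on flat charts. Hence $\langle\beta A\rangle_{p_\beta}\le c$ for $\beta\ge\max(\beta_0,m^{-4})$. For smaller $\beta$, Lemma 7 gives

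$$\langle\beta A\rangle_{p_\beta}\le c\log\beta\le c\,\big(\log\beta_0+4\log(1/m)\big).$$

This proves (b).

*Step 3: truncation is negligible.* The subtracted term in (11) lies in $[0,\sigma]$. Given $\varepsilon>0$, choose $w_0$ so that this term is below $\varepsilon$ whenever $\bar w>w_0$.

On a curve with $\bar w\le w_0$, the conditional density of $s$ is within a bounded factor of the normalised density $h_is^{h_i-1}/\rho^{h_i}$. The event $s\ge\rho/2$ therefore has conditional probability at least some $c(w_0)>0$. By (10), such curves have total probability at most $d/(c(w_0)J)\to0$. Consequently

$$\langle\beta A\rangle_{p_\beta}=\langle\sigma\rangle_{p_\beta}+o(1). \tag{12}$$

*Step 4: comparison of $\sigma$ and $\lambda$.* We claim that each point $u$ of a flat chart or of a class $N_i$ lies within $c\rho$ of a point $u'$ with $\lambda(u')\le\sigma(u)$.

In a flat chart take $u'=u$, since $A$ vanishes on a neighbourhood of $u$. In $N_i$, let $u'$ be the limit of the curve through $u$ as $y_i\to0$. The chart map is continuous and uniformly Lipschitz in $y$. So every ball about $u'$ contains the image of a set on which $y_i\in(0,s_0)$ and the other coordinates range over a small box. The integral of $A^{-\nu}$ over the ball is then at least $c\int_0^{s_0}s^{h_i-\nu k_i-1}ds$. This diverges for $\nu\ge h_i/k_i$, which proves the claim.

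As $\varphi$ is Hölder, it follows that uniformly on these classes

$$\sigma(u)+\varphi(u)\ge\lambda(u')+\varphi(u')-o(1)\ge\ell-o(1). \tag{13}$$

*Step 5: a lower bound on $I_\beta$.* Let $u^*$ minimise $\lambda+\varphi$, fix $r>0$, and apply Lemma 9 on $\mathbb U\cap B(u^*,r)$. If some chart is flat, the integral of $e^{-\beta A}$ over this set is at least $c$.

Otherwise let $\lambda'>0$ be the least ratio $h_i/k_i$ over all active indices of all charts. The monomial forms (16) show that $A^{-\nu}$ is integrable on the set for $\nu<\lambda'$. Hence $\lambda'\le\lambda(u^*)<\infty$, and in particular an active index exists. For a chart and index attaining $\lambda'$, the region $y_i<\beta^{-1/k_i}$ has volume at least $c\beta^{-\lambda'}$, and $\beta A$ is bounded on it.

In either case $I_\beta\ge\beta^{-\lambda(u^*)-\varphi(u^*)-Mr^\theta-o(1)}$. Since $r$ is arbitrary,

$$I_\beta\ge\beta^{-\ell-o(1)}. \tag{14}$$

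If the zeros of $A$ form a null set, no chart is flat, so this argument also gives $\lambda(u^*)>0$.

*Step 6: concentration.* Every flat chart or class $N_i$, denoted $N$, satisfies

$$\int_Ne^{-\beta A}du\le\beta^{-\sigma+o(1)}. \tag{15}$$

This is immediate for flat charts. For $N_i$, take $0<\nu<\sigma$ and use $e^{-\beta A}\le c(\beta A)^{-\nu}$. The integral is at most

$$c\,\beta^{-\nu}\prod_{j<i}\int_\rho^1y_j^{h_j-\nu k_j-1}dy_j\ \prod_{j\ge i}\int_0^1y_j^{h_j-\nu k_j-1}dy_j.$$

The first product is bounded by a power of $1/\rho$, which is $\beta^{o(1)}$. The second is finite by the ordering of the indices. Letting $\nu\uparrow\sigma$ proves (15).

By (13) and (15), $I_\beta\le\beta^{-\ell+o(1)}$. Together with (14), this gives the first limit in (a).

Again by (15), the set $\{\sigma+\varphi\ge\ell+\varepsilon\}$ contributes at most $\beta^{-\ell-\varepsilon+o(1)}$ to $I_\beta$. Its probability tends to zero by (14). In view of (13), the bounded variable $\sigma+\varphi$ tends to $\ell$ in probability. Now (12) gives the second limit.

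Finally, with probability tending to one, $u$ lies within $c\rho$ of $\{\lambda+\varphi\le\ell+2\varepsilon\}$. These sets are compact by lower semicontinuity, and they decrease to the set of minimisers as $\varepsilon\downarrow0$. This proves the concentration statement. ∎

### 1.4 Proof of Theorem 2 (cf. III)

Write $f_n\rightsquigarrow f$ for uniformly bounded pointwise convergence. Dominated convergence and equicontinuity in $u$ give

$$f_n\rightsquigarrow f\quad\Longrightarrow\quad\sup_u|K(f_n-f)|\rightsquigarrow0. \tag{$*$}$$

*The function $\Lambda$.* For $\beta=\eta n\ge e$ define

$$L_nf=\frac{S_\beta(f\log\beta)}{\log\beta},\qquad Lf=\min_u(\lambda+Kf).$$

Both are $\kappa$-contractions, and $\|L_n0\|$ is bounded by Lemma 7. Suppose $f_n\rightsquigarrow f$. Lemma 4(a), with $\varphi_\beta=\varphi^0+(\log\beta)Kf_n$, shows that $L_nf_n\rightsquigarrow Lf$.

In particular $L$ preserves bounded Borel functions, so it has a unique fixed point $\Lambda$ among them. It also preserves the inequalities $0\le f\le(d/\theta)\tau$, which gives the bound on $\Lambda$.

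*The limit of $g^n$.* Put $f_n=g^n/\log\beta$. By Lemma 3, $f_n$ is uniformly bounded and $\|f_n-L_nf_n\|\to0$. For each fixed $j$,

$$\|f_n-L_n^j\Lambda\|\le j\,\|f_n-L_nf_n\|+\kappa^j\|f_n-\Lambda\|.$$

Also $L_n^j\Lambda\rightsquigarrow\Lambda$, by induction on $j$. Letting $n\to\infty$ and then $j\to\infty$ gives $g^n/\log\beta\rightsquigarrow\Lambda$. The third estimate of Lemma 3 now proves the formula for the sum in (ii).

*The last iterate.* Apply Lemma 4(a) with $\varphi_\beta=\varphi^0+Kg^n$. Here $p_\beta=\pi^n(\cdot|x)$, $\varphi=K\Lambda(x,\cdot)$ and $\ell=\Lambda(x)$. We obtain (iii), and also

$$r_n:=\langle\beta A+K\Lambda\rangle_{\pi^n}-\Lambda\to0\quad\text{pointwise.}$$

Since $\Lambda=\sum_tK_{\pi^n}^t(\Lambda-K_{\pi^n}\Lambda)$, identity (1) gives

$$\beta\,(V^{\pi^n}-V^*)-\Lambda=\sum_{t\ge0}K_{\pi^n}^t\,r_n.$$

The negative parts satisfy $r_n^-\le\Lambda$, so $r_n^-\rightsquigarrow0$. By $(*)$, $K_{\pi^n}^tr_n^-\rightsquigarrow0$ for each $t$, and this term has norm at most $c\kappa^t$. Summing over $t$ proves the lower limit in (ii).

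Under Assumption 3 we have $K_{\pi^n}|r_n|\le\int|r_n|\,d\mu$. Therefore

$$\big|\beta\,(V^{\pi^n}-V^*)(x)-\Lambda(x)\big|\le|r_n(x)|+H\int|r_n|\,d\mu.$$

By Lemma 4(b), $|r_n|\le c(1+\log(1/m))$, which is $\mu$-integrable. Dominated convergence proves (i). ∎

### 1.5 Proof of Theorem 5 (cf. III-B)

Let $\pi^0$ be uniform and the first stage cost zero. Let $x_1$ be uniform on $[0,1]$ whatever the control, and take the final cost

$$\mathcal C_1(x,u)=u\big((1-u)^2+a(x)\big),\qquad a\ge0.$$

Then $V^*=0$. For all three iterations, the final stage policy is proportional to $e^{-\beta\mathcal C_1}$, with $\beta=\eta n$.

Suppose $a(x)=\log\beta/(4\beta)$. The integral of $e^{-\beta\mathcal C_1}$ over $[0,\frac12]$ is at most $4/\beta$. Its integral over $[1-\beta^{-1/2},1]$ is at least $e^{-1}\beta^{-3/4}$. For large $\beta$, the policy therefore gives probability at least $\frac12$ to $u\ge\frac12$, where $\mathcal C_1\ge a(x)/2$. Its expected cost at $x$ is at least $\log\beta/(16\beta)$.

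Choose smooth functions $0\le\chi_j\le1$ supported in $(2^{-j},2^{1-j})$, each equal to one on an interval of length $l_j>0$. Put

$$a=\sum_{j\ge1}a_j\chi_j,\qquad a_j=\frac{\log\beta_j}{4\beta_j},\qquad\beta_j=\eta n_j.$$

Take $n_j$ increasing and large enough that the preceding estimate applies and

$$a_j\|\chi_j\|_{C^j}\le2^{-j},\qquad \frac{l_j\log\beta_j}{16\eta}\ge\varepsilon_{n_j}\log n_j.$$

Then $a$ is $C^\infty$, and Assumptions 1 and 2 hold. The excess cost of $\pi^{n_j}$ is at least $l_j\log\beta_j/(16\beta_j)\ge\varepsilon_{n_j}\log n_j/n_j$. ∎

### 1.6 Proof of Theorem 6 (cf. III-C)

Put $\beta=\eta n$ and $W=\eta\sum_{k=1}^nZ^k$, so that $\pi^n=\pi^0e^{W-\beta\mathcal C-KW}$. For each probability measure $\nu$ on $\mathbb U$, non-negativity of $\mathrm{KL}(\nu\|\pi^n(\cdot|x))$ gives

$$W(x)\le\int(\beta\mathcal C+KW)(x,u)\,\nu(du)+\mathrm{KL}(\nu\|\pi^0),$$

with equality for $\nu=\pi^n(\cdot|x)$.

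Run $\pi^n$ and $\pi$ from $x_0$ with the same noise and independent control randomisation. Call the trajectories $(x_t,u_t)$ and $(x_t',u_t')$. For $0\le s<1$, the combination

$$(x_t^s,u_t^s)=(1-s)(x_t,u_t)+s(x_t',u_t')$$

also obeys the dynamics. Given the past and $u_t'$, the law $\nu_t$ of $u_t^s$ is a translate of $\pi^n(\cdot|x_t)$ contracted by the factor $1-s$. Since $\pi^0$ is uniform,

$$\mathrm{KL}(\nu_t\|\pi^0)=\mathrm{KL}(\pi^n(\cdot|x_t)\|\pi^0)-d\log(1-s).$$

Apply the inequality for $W$ at $x_t^s$ with $\nu=\nu_t$, take expectations and sum with the discount weights. Let $\mathcal K$ be the expected weighted sum of $\mathrm{KL}(\pi^n(\cdot|x_t)\|\pi^0)$. Convexity of $\mathcal C$ gives

$$W(x_0)\le\beta\big[(1-s)V^{\pi^n}+sV^\pi\big](x_0)+\mathcal K-Hd\log(1-s),$$

with equality at $s=0$. Subtract that equality, divide by $s$ and let $s\downarrow0$ to obtain the bound.

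For sharpness take a single state, $\mathbb U=[0,1]^d$ and $\mathcal C=\sum_iu_i$. Then $\lambda=d$ at the optimal control, and (5) holds at the initial time with $\Lambda=Hd$. ∎

## 2 Auxiliary Results

**Lemma 7.** *Let Assumption 1 hold, let $\beta\ge e$, and define $p_\beta$ as in Lemma 4. Uniformly in $x$,*

$$\int_{\mathbb U}e^{-\beta A}du\ge c\,\beta^{-d/\theta},\qquad p_\beta(\beta A\ge s)\le c\,\beta^{2M+d/\theta}e^{-s},\qquad\langle(\beta A)^2\rangle_{p_\beta}\le c\log^2\beta.$$

*Proof.* The function $A(x,\cdot)$ is uniformly Hölder and has a zero. Within distance $\beta^{-1/\theta}$ of that zero, $\beta A$ is bounded. By convexity, this part of $\mathbb U$ has volume at least $c\beta^{-d/\theta}$, which gives the first bound. The second follows from the first and $|\varphi_\beta|\le M\log\beta$. Integrating the minimum of this tail bound and $1$ against $2s\,ds$ gives the third. ∎

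We use the following form of a published theorem.

**Theorem 8** (Cluckers and Miller [4, Theorem 1.5])**.** *Let finitely many subanalytic functions be given on a subanalytic subset of $\mathbb R^p\times\mathbb R^d$. This set has a finite partition into subanalytic pieces. Each piece either has Lebesgue null fibres over $\mathbb R^p$, or is the image of a subanalytic analytic isomorphism $(x,z,y)\mapsto(x,F(x,z,y))$ with the following properties.*

*(a) For some $0\le l\le d$, each non-empty fibre of the domain is $\Omega_x\times(0,1)^{d-l}$, where $\Omega_x$ is open with compact closure in $(0,1]^l$.*

*(b) In these coordinates, each given function and $\det\partial F/\partial(z,y)$ have the form*

$$a_0(x)\,z^r\,y^k\,E(\psi(x,z),y).$$

*Here $a_0$ is subanalytic, $r$ and $k$ are rational multi-indices, $\psi$ is bounded, and $E$ is positive and analytic on a neighbourhood of the closure of the range of $(\psi,y)$.*

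**Lemma 9.** *Let Assumptions 1 and 2 hold and fix $x$. Up to a null set, $\mathbb U$ is the disjoint union of the images of finitely many diffeomorphisms $F:\Omega\times(0,1)^{d-l}\to\mathbb U$, called charts, in which*

$$A\circ F=a(z)\,y^kE_1,\qquad |\det DF|=b(z)\prod_iy_i^{h_i-1}E_2. \tag{16}$$

*They have the following properties.*

*(a) The maps $F,\log E_1,\log E_2$ are bounded and Lipschitz in $y$, uniformly in $z$.*

*(b) All $h_i>0$, and $b$ is bounded above and away from zero.*

*(c) Either $a\equiv0$, and the chart is called flat, or $a$ is bounded above and away from zero and all $k_i\ge0$. There is $m\in(0,1]$ with $A\circ F\ge m\,y^k$ in every non-flat chart.*

*The same holds for $\mathbb U\cap B(u,r)$ in place of $\mathbb U$. Under Assumption 3, the charts of $\mathbb U$ can be chosen so that their number and the constants in (a) are bounded independently of $x$, the exponents come from a fixed finite set, and $m=m(x)$ is subanalytic.*

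In a non-flat chart we call $i$ *active* if $k_i>0$. We list the active indices first, in increasing order of $h_i/k_i$.

*Proof.* Translate $\mathbb U$ into $[1,\infty)^d$. Apply Theorem 8 to $A$ and the coordinate functions $u_1,\dots,u_d$. Under Assumption 3 treat $x$ as the parameter; otherwise keep it fixed.

By compactness, each factor $E$ is bounded above and away from zero and has bounded derivatives in $y$. Each coordinate of $F$ is also bounded above and away from zero. Its exponents in $y$ must therefore vanish, and its factor $a_0(x)z^r$ is uniformly bounded. This proves (a), with uniform constants.

For fixed $x$, every monomial $z^r$ is bounded above and away from zero on $\Omega_x$. The Jacobian is non-zero and integrable, which forces $h_i>0$. In a non-flat chart, boundedness of $A$ forces $k_i\ge0$.

Finally, let $m(x)$ be the minimum of $1$ and the infima of $(A\circ F)/y^k$ over the charts that are non-flat at $x$. It is positive. Under Assumption 3 it is defined by a first order formula from subanalytic data, and so it is subanalytic. ∎
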